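# APPROXIMATE SOLUTIONS TO LIPSCHITZ VECTOR VARIATIONAL INEQUALITIES WITHOUT COMPACTNESS OR MONOTONICITY: A SLICE CRITERION IN SEQUENCE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded convex set is called slice-finite if it has no infinite family of pairwise disjoint slices of equal depth. Let $X$ be a Banach space with an unconditional basis whose dual has finite cotype, for instance $c_0$, and let the improvement set be strictly separated from the origin. We prove that every vector variational inequality whose operator is Lipschitz on $X$ has an approximate solution on every slice-finite subset of $X$. Neither compactness nor monotonicity is assumed. Conversely, in any Banach space, if a bounded convex set $A$ is not slice-finite, then some Lipschitz problem on $A\times A$ has no approximate solution. Thus, in the spaces above, slice-finiteness characterizes the bounded convex sets over which all finite Lipschitz systems are approximately solvable. The proof combines Brouwer's theorem with Grothendieck's inequality, high-dimensional expanders, and a Baire category argument in the bidual. An approximate optimality condition is also derived.

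**Keywords.** Approximate solutions; Existence; Improvement set; Noncompact feasible set; Vector variational inequalities.

## 1. Introduction

Vector variational inequalities (VVIs), introduced by Giannessi [1], express first-order equilibrium conditions for problems with several criteria. Their existence theory descends from the work of Hartman and Stampacchia [2], and it relies on compactness of the feasible set or on structure of the operator. Chen and Yang [3] treated monotone operators. Fang and Huang [4] obtained efficient solutions from fixed-point theorems and from generalized monotonicity. In the scalar case, Brézis [5] replaced monotonicity by pseudomonotonicity, and Nishimura and Ok [6] used order-theoretic assumptions in Hilbert lattices.

Approximate solutions might be expected to need less. Yang and Zheng [7] studied $\varepsilon$-solutions of VVIs in Banach spaces. Tang, Lang and Yang [8] unified several such notions by means of improvement sets [9]. They proved existence under compactness assumptions and proposed the noncompact case for further study.

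There is a serious obstacle. Lin and Sternfeld [10] showed that every noncompact closed convex set has a Lipschitz self-map $R$ with $\inf_x\|x-R(x)\|>0$. In a Hilbert space, the operator $x-R(x)$ then defines a variational inequality without approximate solutions. In other spaces this argument breaks down, because the operator of a variational inequality takes its values in the dual.

In this paper, we show that a condition on slices can take the place of compactness. Suppose that $X$ has an unconditional basis, that $X^*$ has finite cotype, and that the closed convex hull of the improvement set avoids the origin. For an arbitrary bounded convex set $A\subset X$, we prove that the following are equivalent:

- among infinitely many slices of $A$ of equal depth, two always meet;
- for every $n\ge1$, each VVI on $A^n$ whose operator is Lipschitz on $X^n$ has an approximate solution;
- the same holds for $n=2$.

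In $c_0$, the first condition holds for many sets that are not even weakly compact, including constraint sets of infinite networks. Necessity is proved for the square of $A$; we do not claim it for a single copy.

The proof assigns to each functional $f$ a random near-minimizer of $f$ on $A$. The value of the scalarized operator at this point is almost deterministic, and it lies near a finite-dimensional subspace independent of $f$. Brouwer's theorem is applied in that subspace. One step adapts Kalton's interlacing argument [11]. The closest results in spirit are the proofs that $c_0$ fails Property (H), by Cheng, Cheng and Wang [12] and, through expanders, by Braga et al. [13]. They concern the degree of maps between spheres and do not treat variational inequalities.

The paper is organized as follows. Section 2 introduces slice-finite sets and gives examples. Section 3 proves the existence theorems. Section 4 contains the converse, the characterization, and an optimality condition. Section 5 concludes.

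## 2. Preliminaries

Let $X$ and $Y$ be real Banach spaces. We write $\mathbb B_X$ for the closed unit ball of $X$, $L(X,Y)$ for the bounded linear operators, and $t^+=\max\{t,0\}$. Throughout, $A\subset X$ is nonempty, bounded and convex, $\tilde A$ is its weak\* closure in $X^{**}$, and $N(A,x)$ is its normal cone at $x$. The cone $K\subset Y$ is proper and convex, with nonempty interior and positive dual $K^+$.

**Definition 2.1.** [8, 9] A nonempty set $E\subset Y$ is an *improvement set* if $E+K=E$ and $0\notin E$. For $F:X\to L(X,Y)$, consider the problems

$$\text{find }\bar x\in A\text{ such that }F(\bar x)(x-\bar x)\notin -E\quad\forall x\in A,\tag{EVVI}$$

$$\text{find }\bar x\in A\text{ such that }F(\bar x)(x-\bar x)\notin -\operatorname{int}E\quad\forall x\in A.\tag{EWVVI}$$

Every solution of (EVVI) solves (EWVVI). For existence we assume $0\notin\overline{\operatorname{conv}}\,E$. For convex $E$, this only says that the tolerance $\inf_{e\in E}\|e\|$ is positive.

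For $f\in X^*$ and $\delta>0$, put

$$\gamma_f(x)=f(x)-\inf_A f\quad(x\in X^{**}),\qquad S(f,\delta)=\{x\in A:\gamma_f(x)<\delta\}.$$

If $A\subset\mathbb B_X$, then

$$|\gamma_f(x)-\gamma_{f'}(x)|\le2\|f-f'\|\qquad(x\in\tilde A).\tag{2.1}$$

**Definition 2.2.** The set $A$ is *slice-finite* if there are no $\delta>0$ and bounded sequence $(f_n)$ in $X^*$ for which the slices $S(f_n,\delta)$ are pairwise disjoint.

**Remark 2.1.** Totally bounded convex sets are slice-finite. The property passes to bounded linear images and, by Ramsey's theorem, to finite products and hence to Minkowski sums. For unit balls it is related to the additivity condition on spreading models studied in [14].

**Example 2.1.** The following subsets of $c_0$ are slice-finite.

(i) $A=V\cap\mathbb B_{c_0}$, where $V$ is any linear subspace. This includes the unit ball, and the circulations vanishing at infinity on a countable, locally finite network with unit capacities.

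(ii) $A=\{x\in\mathbb B_{c_0}:|x(i)|+|x(j)|\le1\text{ for every edge }ij\}$, for any graph on $\mathbb N$ having an orientation with out-degrees at most some $d$. All forests qualify, even those with infinite degrees.

To see this, let $\|f_n\|\le1$ and $x_n\in S(f_n,\delta/2)$. Pass to a subsequence along which both sequences converge coordinatewise, with $x_n\to p$. After a further extraction, and up to arbitrarily small errors in norm, there are integers $b_0<b_1<\cdots$ with the following properties. We have $x_n=p$ on $[1,b_{n-1}]$ and $x_n=0$ beyond $b_n$, and $f_n$ is supported in $[1,b_0]\cup I_n$, where $I_n=(b_{n-1},b_n]$.

In case (i), the vector $y=x_1+x_{r+2}-r^{-1}\sum_{n=2}^{r+1}x_n$ has norm at most $1+1/r$. It agrees with $x_1$ on the support of $f_1$ and with $x_{r+2}$ on that of $f_{r+2}$.

In case (ii), let $y$ equal $p$ on $[1,b_0]$, $x_n$ on $I_n$, $x_{n'}$ on $I_{n'}$, and zero elsewhere. Then set to zero each coordinate in either interval that has an arc into the other. For some pair $n<n'\le r$, this changes $f_n(y)$ and $f_{n'}(y)$ by at most $2d/(r-1)$.

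In both cases, for large $r$, a slight rescaling of $y$ lies in two of the slices $S(f_n,\delta)$.

In contrast, $\mathbb B_{\ell_1}+\rho\mathbb B_{c_0}$ is not slice-finite for any $\rho\ge0$, because its slices $\{x(n)>\rho+1/2\}$ are disjoint.

**Definition 2.3.** The space $X$ is *admissible* if it has an unconditional basis and $X^*$ has finite cotype.

Examples are $c_0$, and $\ell_p$ and $c_0(\ell_p)$ for $1<p<\infty$. Finite products of admissible spaces are admissible.

## 3. Existence Theorems

In this section $X$ is admissible, and it is renormed so that its basis is 1-unconditional. Let $P_n$ be the basis projections, also regarded as maps $X^{**}\to X$, and let $Q_n=\mathrm{Id}-P_n^*$. We first recall the known results that will be used.

**Lemma 3.1.** *The following statements hold.*

(i) [15] *The basis is shrinking. Thus $\|Q_nf\|$ decreases to $0$ for each $f\in X^*$, and $\tilde A$ is weak\* compact and metrizable.*

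(ii) [16] *There is a uniform homeomorphism $\Phi:\mathbb B_{X^*}\to\mathbb B_{\ell_2}$.*

(iii) [15] *There are $\kappa<\infty$ and $\theta<1$ such that, for all $N$, all linear $T:P_NX\to X^*$, all $y_1,\dots,y_n\in P_N\mathbb B_X$, and independent standard Gaussian variables $g_i$,*
$$\mathbb E\Big\|\sum_{i=1}^ng_iTy_i\Big\|\le\kappa\|T\|n^{\theta}.$$

(iv) (Maurey–Pisier) [17] *If $h$ is a Lipschitz map from $\mathbb R^n$ to a finite-dimensional normed space, and $g,g'$ are independent standard Gaussian vectors, then*
$$\mathbb E\|h(g)-\mathbb Eh(g)\|\le\tfrac\pi2\,\mathbb E\|Dh(g)g'\|.$$

Statement (iii) combines results from [15, Vol. II, Sections 1.d and 1.f]. Finite cotype makes $X^*$ $s$-concave for some $2\le s<\infty$, so $X$ is $s'$-convex, where $1/s+1/s'=1$. Up to constants, the expectation is at most $\|(\sum|Ty_i|^2)^{1/2}\|$. By Krivine's form of Grothendieck's inequality, this is at most $K_G\|T\|\,\|(\sum|y_i|^2)^{1/2}\|$, which gives $\theta=1/s'$.

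By (ii) and Markov's inequality, we have uniformly over random elements $U,U'$ of $\mathbb B_{X^*}$ that

$$\mathbb E\|U-U'\|\to0\iff\mathbb E\|\Phi(U)-\Phi(U')\|^2\to0.\tag{3.1}$$

The next lemma is a case of the bounds of Dinur and Kaufman for walks on bounded-degree high-dimensional expanders, which are obtained from Ramanujan complexes.

**Lemma 3.2.** [18, 19] *For every $m$ there is $D\in\mathbb N$ for which there exist arbitrarily large finite families $\mathcal C$ of $2m$-element sets, with probabilities $\pi$ on $\mathcal C$, satisfying the following conditions.*

(i) *Each point lies in at most $D$ members of $\mathcal C$, and $\pi(C)\le D/|\mathcal C|$ for all $C$.*

(ii) *Consider the reversible walk that moves from $C$ to a uniform $m$-element subset $J\subset C$, and then to $C'\supset J$ with probability proportional to $\pi(C')$. Its second largest eigenvalue is at most $2/3$.*

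We call the members of $\mathcal C$ *clusters*. Distances between clusters are measured in the graph that joins intersecting clusters.

Until Theorem 3.1, assume that $A\subset\mathbb B_X$, and that $G:X\to X^*$ is 1-Lipschitz with $G(\mathbb B_X)\subset\mathbb B_{X^*}$.

### 3.1. Concentration on random convex combinations

Let $y\in\mathbb B_X^{2m}$. Take a uniform $m$-element subset $J$ of $\{1,\dots,2m\}$ and an independent standard Gaussian vector $g$, and put

$$\xi(y)=\frac{\sum_{i\in J}|g_i|y_i}{\sum_{i\in J}|g_i|},\qquad a(y)=\mathbb E\,G(\xi(y)).$$

The map $a:\mathbb B_X^{2m}\to\mathbb B_{X^*}$ is symmetric, and it is 1-Lipschitz for the maximum norm.

**Lemma 3.3.** *The numbers $\delta_m=\sup_y\mathbb E\|G(\xi(y))-a(y)\|$ tend to $0$.*

*Proof.* Let $c=\mathbb E|g_1|$, $\zeta=(cm)^{-1}\sum_ig_i^+y_i$, and $J_0=\{i:g_i>0\}$. Obtain $J$ from $J_0$ by adding or deleting uniformly chosen indices until there are $m$ of them. Then $J$ is uniform and independent of $(|g_i|)$, so it may be used to define $\xi(y)$. We get

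$$\mathbb E\|\zeta-\xi(y)\|\le\frac1m\mathbb E\big||J_0|-m\big|+\mathbb E\Big|1-\frac1{cm}\sum_{i\in J}|g_i|\Big|\le\frac2{\sqrt m}.$$

It therefore suffices to prove that

$$\mathbb E\|G(\zeta)-\mathbb EG(\zeta)\|\le\frac{\pi\kappa(2m)^\theta}{2cm}.\tag{3.2}$$

Replace $y_i$ by $P_Ny_i$, and replace $G$ by a mollification of $P_N^*G|_{P_NX}$. This map is smooth and 1-Lipschitz. Almost surely, the derivative of $g\mapsto G(\zeta)$ in the direction $g'$ equals $(cm)^{-1}\sum_{i\in J_0}g_i'\,DG(\zeta)y_i$. Hence Lemma 3.1(iii) and (iv) give (3.2) for the modified data. Removing the mollification and letting $N\to\infty$ proves (3.2) by dominated convergence. □

For a family $(y_i)_{i\in I}$ indexed by a finite ordered set and for $C\subset I$, write $y_C=(y_i)_{i\in C}$.

**Lemma 3.4.** *For every $\varepsilon>0$ there are $m,q\in\mathbb N$, a finite set $I$, and a family $\mathcal C$ of $2m$-element subsets of $I$ with a probability $\pi$, such that the following hold.*

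(i) *$\mathcal C$ splits into $q$ classes, each consisting of pairwise disjoint clusters.*

(ii) *Let $(y_i)_{i\in I}$ be a random family in $\mathbb B_X$ taking finitely many values. Suppose that $y_C$ and $y_{C'}$ are independent whenever the distance from $C$ to $C'$ exceeds $2q$. If $C$ is drawn independently from $\pi$, then*
$$\mathbb E\big\|G(\xi(y_C))-\mathbb E\,a(y_C)\big\|\le\varepsilon,$$
*where both expectations are taken over all the randomness.*

*Proof.* Take a family from Lemma 3.2 and put $q=2mD$. Each cluster meets at most $q$ clusters, itself included, so greedy coloring gives (i).

First fix $(y_i)$ and make one step $C\supset J\subset C'$ of the stationary walk. The pairs $(C,J)$ and $(C',J)$ have the same law, and $\xi$ depends only on $J$ and $g$. Thus $\mathbb E\|a(y_C)-a(y_{C'})\|\le2\delta_m$. Put $b_C=\Phi(a(y_C))$ and $\bar b=\sum_C\pi(C)b_C$. The spectral gap and (3.1) give

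$$\sum_C\pi(C)\|b_C-\bar b\|^2\le\tfrac32\,\mathbb E\|b_C-b_{C'}\|^2\le\delta_m',$$

where $\delta_m'\to0$ independently of $\mathcal C$ and $(y_i)$.

Now let $(y_i)$ be random. At most $q^{2q}$ clusters lie within distance $2q$ of a given one. By the independence assumption,

$$\mathbb E\|\bar b-\mathbb E\bar b\|^2\le q^{2q}D/|\mathcal C|.$$

Choosing first $m$ and then $|\mathcal C|$ large makes the total variance of $b_C$ arbitrarily small. Applying (3.1) to two independent copies of $a(y_C)$, we can ensure that $\mathbb E\|a(y_C)-\mathbb Ea(y_C)\|\le\varepsilon/2$. It remains to require $\delta_m\le\varepsilon/2$. □

From now on, fix $\varepsilon>0$ and the objects $m,q,I,\mathcal C,\pi$ of Lemma 3.4.

### 3.2. Control of tails from the bidual

The first part of the next proof is Kalton's interlacing argument [11].

**Lemma 3.5.** *There is a weak\* Borel function $\nu:\tilde A^{2m}\to\mathbb N$ with the following property. Given finitely many points $p_z\in\tilde A$ $(z\in Z)$ and weak\* neighborhoods $V_z$ of them, there are $y_z\in A\cap V_z$ such that, for all $z_1,\dots,z_{2m}\in Z$,*

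$$\|Q_Ma(y_{z_1},\dots,y_{z_{2m}})\|\le\varepsilon\quad\text{whenever }M\ge\nu(p_{z_1},\dots,p_{z_{2m}}).$$

*Proof.* Choose $\omega>0$ so that $\|\Phi(f)-\Phi(f')\|\le2\omega$ implies $\|f-f'\|\le\varepsilon/8$. Then choose $k>4/\varepsilon$ so that $\|f-f'\|\le1/k$ implies $\|\Phi(f)-\Phi(f')\|\le\omega$.

For $\mathbf n=(n_1<\dots<n_k)$, let $W_{\mathbf n}=k^{-1}\sum_jP_{n_j}$. By unconditionality,

$$\|W_{\mathbf n}-W_{\mathbf n'}\|\le1/k\quad\text{if }n_1<n_1'<n_2<\dots<n_k<n_k'.\tag{3.3}$$

For $p\in\tilde A^{2m}$, apply $W_{\mathbf n}$ to each entry and define the Borel functions

$$t_M(p)=\liminf_{n_1}\cdots\liminf_{n_k}\|Q_Ma(W_{\mathbf n}p)\|.$$

Fix $p$ and a free ultrafilter on $\mathbb N$. Let $v$ be the iterated weak limit of $b(\mathbf n)=\Phi(a(W_{\mathbf n}p))$ along this ultrafilter. The iterated limit of $\langle b(\mathbf n)-v,b(\mathbf n')-v\rangle$, with the indices ordered as in (3.3), is zero. Hence the iterated limit of $\|b(\mathbf n)-v\|^2$ is at most $\omega^2/2$.

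It follows that the tuples with $\|b(\mathbf n)-v\|\le\omega$ form a member of the product ultrafilter. The corresponding vectors $a(W_{\mathbf n}p)$ lie within $\varepsilon/8$ of each other. Therefore $t_M(p)\le\varepsilon/4$ for some $M$. Let $\nu(p)$ be the least such $M$.

Taking upper limits in the $n_j$ and lower limits in the $n'_j$, we deduce from (3.3) that

$$\limsup_{n_1}\cdots\limsup_{n_k}\|Q_{\nu(p)}a(W_{\mathbf n}p)\|\le\varepsilon/4+1/k<\varepsilon/2.$$

By Ramsey's theorem, there is an infinite set $\mathbb M\subset\mathbb N$ such that

$$\|Q_{\nu(p)}a(W_{\mathbf n}p)\|<\varepsilon/2\tag{3.4}$$

for all $\mathbf n\subset\mathbb M$ and all of the finitely many tuples $p$ formed from the points $p_z$.

We may assume that each $V_z$ is convex. Choose $x_{z,l}\in A\cap V_z$ converging weak\* to $p_z$, and choose successive disjoint tuples $\mathbf n^l\subset\mathbb M$. The sequence $(W_{\mathbf n^l}p_z-x_{z,l})_{z\in Z}$ is weakly null in $X^Z$. Mazur's lemma gives a convex combination $W$ of the operators $W_{\mathbf n^l}$ and points $y_z\in A\cap V_z$ with $\|y_z-Wp_z\|\le1/k$.

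Write $W=\sum_{n\in\mathbb M}\lambda_nP_n$, where $\sum\lambda_n=1$ and $0\le\lambda_n\le1/k$. Let $n_j$ be the least $n$ with $\sum_{i\le n}\lambda_i\ge j/k$. Then $n_1<\dots<n_k$ belong to $\mathbb M$, and comparison of diagonal entries gives $\|W-W_{\mathbf n}\|\le1/k$. Since $2/k<\varepsilon/2$, the conclusion follows from (3.4). □

### 3.3. Consequences of slice-finiteness

A *cut of size $r$* is a function $\min_{j\le r}(f_j+c_j)$ on $\tilde A$, where $f_j\in\mathbb B_{X^*}$ and $c_j\in\mathbb R$. Let $\mathcal U$ consist of the bounded functions of the form

$$u=\inf_lu^l,\qquad u^1\ge u^2\ge\cdots,$$

where each $u^l$ is the supremum of a family of cuts, and the sizes of all these cuts have a common bound. We fix such a representation for each $u$. Each $u^l$ is weak\* lower semicontinuous. The class $\mathcal U$ is closed under finite minima and addition of constants. It contains $\limsup_nh_n$ for every uniformly bounded sequence of cuts $h_n$ of size one.

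Slice-finiteness enters the existence proof only through the following minimax identity.

**Lemma 3.6.** *If $A$ is slice-finite, then every representation as above satisfies*
$$\sup_{\tilde A}u=\inf_l\sup_{\tilde A}u^l.$$

*Proof.* **Step 1.** For every bounded sequence $(f_n)$, every $j\ge0$ and every $\delta>0$, there is a set $J$ of $2^j$ indices with $\inf_A\sum_{n\in J}\gamma_{f_n}<\delta$.

This is clear for $j=0$. If it holds for $j$, choose disjoint sets $J_1,J_2,\dots$ that satisfy it with $\delta/4$, and put $\bar f_l=\sum_{n\in J_l}f_n$. Then $\sum_{n\in J_l}\gamma_{f_n}<\gamma_{\bar f_l}+\delta/4$. Two of the slices $S(\bar f_l,\delta/4)$ meet, and the union of their index sets works for $j+1$.

**Step 2.** Let $T_n:X\to\ell_\infty^r$ be linear contractions, let $y_n\in A$, and let $\eta>0$. Then there is an infinite set of indices in which every pair $n<n'$ admits $y\in A$ with

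$$\|T_n(y-y_n)\|<\eta,\qquad\|T_{n'}(y-y_{n'})\|<\eta.$$

Otherwise, by Ramsey's theorem, all pairs in some infinite set fail. For each such pair, separation in $\ell_\infty^{2r}$ gives $\alpha,\beta\in\mathbb R^r$ with $\|\alpha\|_1+\|\beta\|_1=1$ and

$$\langle\alpha,T_n(y-y_n)\rangle+\langle\beta,T_{n'}(y-y_{n'})\rangle\ge\eta\qquad(y\in A).$$

Apply Ramsey's theorem to a finite net of these pairs $(\alpha,\beta)$. We may then use a single $(\alpha,\beta)$, with $\eta/2$ in place of $\eta$. Put $f_n=T_n^*(\alpha+\beta)$. Summing over consecutive indices in any $n_1<\dots<n_N$ gives

$$\sum_j\gamma_{f_{n_j}}(y)\ge\sum_jf_{n_j}(y-y_{n_j})\ge(N-1)\eta/2-2\qquad(y\in A).$$

For large $N$ this contradicts Step 1.

**Step 3.** For the same data, there is $p\in\tilde A$ with $\|T_n^{**}(p-y_n)\|\le\eta$ for infinitely many $n$.

Start with $y_n^0=y_n$. Suppose that we have indices $n_1<\dots<n_j$ and points $y_n^j\in A$, for infinitely many larger $n$, such that

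$$\|T_i(y_n^j-y_i)\|\le(1-2^{-j})\eta\qquad(i\in\{n_1,\dots,n_j,n\}).$$

Apply Step 2 to the contractions $(T_{n_1},\dots,T_{n_j},T_n)$ and the points $y_n^j$, with tolerance $2^{-j-1}\eta$. Let $n_{j+1}$ be the first index of the resulting set, and let $y_n^{j+1}$ be the point belonging to the pair $n_{j+1}<n$. This continues the induction. Choose one point from each stage, and let $p$ be a weak\* cluster point of the chosen points.

**Step 4.** Let $c<\inf_l\sup u^l$. Since $A$ is weak\* dense in $\tilde A$, there are cuts $h_l\le u^l$ of a common size and points $y_l\in A$ with $h_l(y_l)>c$. Apply Step 3 to the functionals that define $h_l$. We obtain $p$ with $h_l(p)>c-\eta$ for infinitely many $l$, and so $u(p)\ge c-\eta$. This proves one inequality, and the other is immediate. □

The sets $\{u>0\}$, $u\in\mathcal U$, form a base of a topology on $\tilde A$ that is finer than the weak\* topology. We call it the *fine topology*. Its use below is modeled on changes of topology in descriptive set theory [20].

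**Lemma 3.7.** *Every finite power of $\tilde A$ is a Baire space in the product of the fine topologies.*

*Proof.* Let $O$ be nonempty and open, and let $O_1,O_2,\dots$ be dense and open. In each coordinate, choose recursively $u_1\ge u_2\ge\cdots$ in $\mathcal U$, with $\{u_j>0\}\neq\emptyset$, so that:

(a) the product over all coordinates of the sets $\{u_j\ge0\}$ lies in $O\cap O_j$;

(b) the weak\* closure of $\{u_{j+1}>0\}$ lies in $\bigcap_{r\le j}\{u_r^j>0\}$.

Condition (b) can be met because the intersection is weak\* open and contains $\{u_j>0\}$. Condition (a) is then met by shrinking further and subtracting a small constant.

By compactness, in each coordinate the weak\* closures of the sets $\{u_j>0\}$ have a common point $p$. By (b), $u_r(p)\ge0$ for every $r$. By (a), the tuple of these points lies in $O\cap\bigcap_jO_j$. □

Call $(u_1,\dots,u_{2m})\in\mathcal U^{2m}$ *locked* if, for some $M$, the set $\{\nu>M\}$ is meager in $\prod_i\{u_i>0\}$ for the fine topology. Decreasing the functions $u_i$ preserves this property, with the same $M$. For $f\in\mathbb B_{X^*}$, put

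$$h_f=\varepsilon-\gamma_f,\qquad\mu(u,f)=\sup_{\tilde A}\min\{u,h_f\}.$$

Thus $\mu(u,f)>0$ means that $\{u>0\}$ contains a point with $\gamma_f<\varepsilon$. By (2.1), $\mu(u,\cdot)$ is 2-Lipschitz.

**Proposition 3.1.** *Let $A$ be slice-finite, $u_1,\dots,u_{2m}\in\mathcal U$, and $\beta>0$. There are $\beta'>0$ and finitely many locked tuples $(u_1',\dots,u_{2m}')$, with $u_i'\le u_i$, such that every $f$ in*
$$\mathcal F=\{f\in\mathbb B_{X^*}:\min_i\mu(u_i,f)\ge\beta\}$$
*satisfies $\min_i\mu(u_i',f)>\beta'$ for at least one of these tuples.*

*Proof.* Let $\mathcal V$ be a countable base of nonempty weak\* open subsets of $\tilde A$. Put

$$\tau(f)=\Big(\sup_Vh_f\Big)_{V\in\mathcal V}\in[\varepsilon-2,\varepsilon]^{\mathcal V}.$$

The closure of $\tau(\mathcal F)$ is compact and metrizable. Fix a point $\tau_0$ of it, and choose $f_l\in\mathcal F$ with $\tau(f_l)\to\tau_0$.

Let $v=\limsup_lh_{f_l}$. Lemma 3.6 gives $\sup\min\{u_i,v\}\ge\beta$ for each $i$. Hence the fine open rectangle $\prod_i\{\min\{u_i,v\}>0\}$ is nonempty. The sets $\{\nu\le M\}$ cover it, and they have the Baire property because they are Borel. By Lemma 3.7, one of them is comeager in a smaller nonempty open rectangle. We obtain a locked tuple $(u_i')$ with $u_i'\le\min\{u_i,v\}$, points $p_i$, and $c>0$ such that $u_i'(p_i)>2c$ for all $i$.

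We claim that $\min_i\mu(u_i',f)>c$ whenever $\tau(f)$ is sufficiently close to $\tau_0$. If not, there are an index $i$ and functionals $f_j'$ with $\tau(f_j')\to\tau_0$ and $\mu(u_i',f_j')\le c$ for all $j$. For each $l$, lower semicontinuity gives $V_l\in\mathcal V$ containing $p_i$ on which $(u_i')^l>2c$. Moreover,

$$\lim_j\sup_{V_l}h_{f_j'}=\lim_j\sup_{V_l}h_{f_j}\ge v(p_i)>2c.$$

Therefore $\min\{(u_i')^l,\sup_{j\ge l}h_{f_j'}\}$ has supremum at least $2c$ for every $l$. By Lemma 3.6, there is a point at which both $u_i'$ and $\limsup_jh_{f_j'}$ exceed $c$. Then $\mu(u_i',f_j')>c$ for some $j$, a contradiction.

Finitely many of the neighborhoods given by the claim cover $\tau(\mathcal F)$. Take their tuples, and let $\beta'$ be the least of their constants $c$. □

### 3.4. Existence of approximate solutions

**Theorem 3.1.** *Let $X$ be admissible, let $A\subset X$ be slice-finite, and let $G:X\to X^*$ be Lipschitz. Then*
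$$\inf_{x\in A}\ \sup_{y\in A}\ \langle G(x),x-y\rangle=0.$$

*Proof.* After rescaling, we are in the setting above. We construct $x\in A$ with $\gamma_{G(x)}(x)\le6\varepsilon$.

**Step 1: locking all clusters.** For each $f\in\mathbb B_{X^*}$, we define a random state $(u_i)_{i\in I}\in\mathcal U^I$ in $q$ rounds. After round $r$, the following will hold:

- the state belongs to a finite set independent of $f$;
- its law depends continuously on $f$;
- almost surely $\mu(u_i,f)\ge\beta_r$ for all $i$, where $\beta_r>0$ is independent of $f$.

Start with $u_i\equiv\varepsilon$ and $\beta_0=\varepsilon$. Before round $r$, apply Proposition 3.1, with $\beta=\beta_{r-1}$, to each of the finitely many tuples $u_C$ that can occur. In round $r$, every cluster $C$ of the $r$th class replaces $u_C$ by one of the resulting locked tuples $u_C'$. The probability of $u'_C$ is proportional to

$$\Big(\min_{i\in C}\mu(u_i',f)-\beta'\Big)^+.$$

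Each cluster uses its own independent random variable. Clusters of one class are disjoint, so their updates do not conflict. Let $\beta_r$ be the minimum of $\beta_{r-1}$ and the finitely many constants $\beta'$.

The transition probabilities from a given state are continuous on the closed set $\{f:\min_i\mu(u_i,f)\ge\beta_{r-1}\}$. Outside that set the state has probability zero. Hence the new law is continuous in $f$.

After round $q$, every tuple $u_C$ is locked. Only finitely many tuples occur, so a single integer $M$ serves for all of them and for all $f$.

**Step 2: choosing points of $A$.** The set $\Omega=\mathbb B_{X^*}\cap P_M^*X^*$ is compact, convex and finite-dimensional. Put $\rho=\beta_q/2\le\varepsilon/2$. Choose a finite set $\mathcal N\subset\Omega$ whose open $\rho$-balls cover $\Omega$.

Given $f\in\Omega$, let each $i\in I$ independently choose $f_i\in\mathcal N$, with probability proportional to $(\rho-\|f-f_i\|)^+$. Then $\mu(u_i,f_i)>\beta_q-2\rho=0$. Let $Z$ be the finite set of labels $z_i=(i,u_i,f_i)$ that can occur for some $i\in I$ and $f\in\Omega$. For $z=(i,u,f')\in Z$, the fine open set

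$$O_z=\{u>0\}\cap\{h_{f'}>0\}$$

is nonempty.

Consider a cluster $C$ and labels $(z_i)_{i\in C}$ that can occur together. These labels are distinct, and their tuple $u_C$ is locked. Coordinate projections are continuous and open, so the condition $\nu((p_{z_i})_{i\in C})>M$ defines a meager subset of $\prod_{z\in Z}O_z$. By Lemma 3.7, some family $(p_z)_{z\in Z}$ in this product avoids all of these finitely many sets.

Apply Lemma 3.5 to this family, with $V_z=\{h_{f'}>0\}$, and put $y_i=y_{z_i}$. For each $f\in\Omega$ we now have a random family $(y_i)_{i\in I}$ in $A$. Its values lie in a fixed finite set, and its law is continuous in $f$. By (2.1) and Lemma 3.5, almost surely

$$\gamma_f(y_i)\le2\varepsilon\quad(i\in I),\qquad\|Q_Ma(y_C)\|\le\varepsilon\quad(C\in\mathcal C).\tag{3.5}$$

Tracing the rounds backwards shows that $y_C$ depends only on the choices $f_i$ for $i\in C$ and on the random variables of clusters within distance $q$ of $C$. Thus the independence assumption of Lemma 3.4 holds.

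**Step 3: the fixed point.** Draw $C$ from $\pi$, and write $\mathbb E_f$ for expectation with parameter $f$. The map $f\mapsto P_M^*\,\mathbb E_f\,a(y_C)$ is a continuous self-map of $\Omega$. By Brouwer's theorem, it has a fixed point $f$. By (3.5), $\|f-\mathbb E_fa(y_C)\|\le\varepsilon$. Lemma 3.4 now yields

$$\mathbb E_f\|G(\xi(y_C))-f\|\le2\varepsilon.$$

Some realization $x$ of $\xi(y_C)$ therefore satisfies $\|G(x)-f\|\le2\varepsilon$. It is a convex combination of the points $y_i$, so $x\in A$ and $\gamma_f(x)\le2\varepsilon$. By (2.1), $\gamma_{G(x)}(x)\le6\varepsilon$. □

**Theorem 3.2.** *Let $X$ be admissible, let $A\subset X$ be slice-finite, and let $E\subset Y$ be an improvement set with $0\notin\overline{\operatorname{conv}}\,E$. Then* (EVVI) *is solvable for every Lipschitz map $F:X\to L(X,Y)$.*

*Proof.* Choose $c^*\in Y^*$ with $\eta=\inf_Ec^*>0$, and put $G(x)=F(x)^*c^*$. Theorem 3.1 gives $\bar x\in A$ such that $\langle c^*,F(\bar x)(\bar x-x)\rangle<\eta$ for all $x\in A$. Hence $F(\bar x)(\bar x-x)\notin E$ for all $x\in A$. □

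**Remark 3.1.** (i) It is enough that $F$ be Lipschitz on $A+r\mathbb B_X$ for some $r>0$. Indeed, one can multiply $F$ by $(1-2d_A/r)^+$, where $d_A$ is the distance to $A$.

(ii) An admissible space contains a noncompact closed slice-finite set if and only if it is nonreflexive. In the nonreflexive case it contains $c_0$ by James's theorem [15], and Example 2.1 applies. Conversely, if $A$ is not totally bounded, the tails of the basis give a weak\* null sequence $(f_n)$ in $\mathbb B_{X^*}$ with $\inf_n\sup_Af_n>0$. If $X$ is reflexive, then $\limsup_nf_n$ vanishes on $\tilde A$, so $A$ is not slice-finite by Lemma 3.6.

## 4. Characterization and Optimality Conditions

### 4.1. Necessity of the slice condition

Let $\Lambda$ be the set of sequences $z=(z_k)_{k\ge0}$ in $[0,1]$ whose support is contained in two consecutive indices, with the supremum norm. The next lemma is an explicit version of a construction of Lin and Sternfeld [10].

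**Lemma 4.1.** *There is a Lipschitz map $R:\Lambda\to\Lambda$ with $\|z-R(z)\|\ge1/24$ for all $z\in\Lambda$.*

*Proof.* For $t\ge0$, put $w(t)_k=\min\{1,2(1-|t-k|)^+\}$. Each nonzero $z\in\Lambda$ can be written uniquely as $\lambda w(t)$, with $\lambda=\|z\|$. The unit vectors $w(t)$ and $w(t')$ have disjoint supports if $|t-t'|\ge2$. With $\chi(t)=\min\{1,(t-2)^+\}$, define

$$R(\lambda w(t))=\begin{cases}w(0),&0\le\lambda\le\frac14,\\ \big(1-\chi(t)(4\lambda-1)\big)\,w(0),&\frac14\le\lambda\le\frac12,\\ \big(1-\chi(t)(3-4\lambda)\big)\,w((t-3)^+),&\frac12\le\lambda\le\frac34,\\ w\big((t-3)^++6(4\lambda-3)\big),&\frac34\le\lambda\le1.\end{cases}$$

The formulas agree where their ranges meet. On $\{\lambda\ge1/8\}$, the coordinates $(\lambda,t)$ are Lipschitz on pairs at distance less than $1/8$, with a uniform constant. Since $R$ is bounded and is constant for $\lambda\le1/4$, it is Lipschitz.

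If $1/4\le\lambda\le3/4$ and $t>2$, then $z$ and $R(z)$ have disjoint supports. The same is true if $\lambda\ge23/24$. In these cases the displacement is at least $1/4$. In all other cases $\|R(z)\|=1$ and $\|z\|\le23/24$. □

**Theorem 4.1.** *Let $X$ be any Banach space, and let $E\subset Y$ be any improvement set. If $A\subset X$ is not slice-finite, then there is a Lipschitz map $F:X^2\to L(X^2,Y)$ for which* (EWVVI) *on $A\times A$ has no solution.*

*Proof.* Let the slices $S(f_k,\delta)$, $k\ge0$, be pairwise disjoint, with $\|f_k\|\le1$. For $x\in X^2$, let $x^{[k]}$ be the first component of $x$ if $k$ is even and the second if $k$ is odd. Put

$$s_k(x)=\min\big\{1,(1-\gamma_{f_k}(x^{[k]})/\delta)^+\big\},\qquad\sigma_k(x)=\Big(s_k(x)-\sup_{l\ne k,\ l\equiv k\ (\mathrm{mod}\ 2)}s_l(x)\Big)^+.$$

The map $\sigma$ is Lipschitz for the supremum norm, and $\sigma(x)$ has at most two nonzero entries. By disjointness of the slices, $\sigma=s$ on $A^2$.

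The formula $r(z)_k=(z_k-\sup_{|l-k|\ge2}z_l)^+$ defines a 2-Lipschitz retraction of the $[0,1]$-valued sequences onto $\Lambda$. Put $z(x)=R(r(\sigma(x)))$. Since $r(z(x))=z(x)$, Lemma 4.1 gives $\|z(x)-\sigma(x)\|\ge1/48$. Define $G:X^2\to(X^2)^*$ by

$$\langle G(x),v\rangle=\sum_k\big(z_k(x)-\sigma_k(x)\big)f_k(v^{[k]}).$$

At most four coefficients are nonzero at any point, so $G$ is Lipschitz.

For $x,y\in A^2$, the inequality $(\alpha^+-\beta^+)(\alpha-\beta)\ge(\alpha^+-\beta^+)^2$ yields

$$\sum_k\big(s_k(y)-s_k(x)\big)f_k(x^{[k]}-y^{[k]})\ge\delta\|s(y)-s(x)\|^2.\tag{4.1}$$

By convexity, each $\gamma_{f_k}$ takes every value in $(0,\delta)$ on $A$. Consecutive indices refer to different components, so $s(A^2)$ contains a dense subset of $\Lambda$. Letting $s(y)\to z(x)$ in (4.1), we obtain

$$\sup_{y\in A^2}\langle G(x),x-y\rangle\ge\delta/48^2\qquad(x\in A^2).$$

Fix $e\in\operatorname{int}K$. Since $E+\operatorname{int}K\subset\operatorname{int}E$, there is $t_0>0$ with $te\in\operatorname{int}E$ for all $t\ge t_0$. Take $c>48^2t_0/\delta$ and put $F(x)v=c\langle G(x),v\rangle e$. Then every $x\in A^2$ admits $y\in A^2$ with $F(x)(y-x)\in-\operatorname{int}E$. □

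We can now state the characterization.

**Theorem 4.2.** *Let $X$ be admissible, let $A\subset X$ be nonempty, bounded and convex, and let $E\subset Y$ be an improvement set with $0\notin\overline{\operatorname{conv}}\,E$. The following statements are equivalent.*

(i) *$A$ is slice-finite.*

(ii) *For every $n\ge1$ and every Lipschitz map $F:X^n\to L(X^n,Y)$, problem* (EVVI) *on $A^n$ is solvable.*

(iii) *For every Lipschitz map $F:X^2\to L(X^2,Y)$, problem* (EWVVI) *on $A^2$ is solvable.*

*Proof.* If (i) holds, then $A^n$ is a slice-finite subset of the admissible space $X^n$, and Theorem 3.2 gives (ii). Clearly (ii) implies (iii). Theorem 4.1 shows that (iii) implies (i). □

### 4.2. An approximate optimality condition

The use of Ekeland's principle below follows [8, Theorem 4.3]. Theorem 3.1 supplies the approximate solution from which that argument starts.

**Theorem 4.3.** *Let $X$ be admissible, let $A\subset X$ be closed and slice-finite, and let $F:X\to L(X,Y)$ be Lipschitz. For every $c^*\in K^+\setminus\{0\}$ and $\eta>0$, there is $\hat x\in A$ with*

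$$0\in F(\hat x)^*c^*+\eta\,\mathbb B_{X^*}+N(A,\hat x).$$

*Consequently, there are operators $T\in L(X,Y)$ of rank at most one and of arbitrarily small norm for which the weak VVI for $F+T$, that is,* (EVVI) *with $E=\operatorname{int}K$, has a solution.*

*Proof.* Let $L$ be a Lipschitz constant of $G=F(\cdot)^*c^*$, and put $t=\eta/(1+L)$. By Theorem 3.1, some $\bar x\in A$ minimizes the functional $G(\bar x)$ on $A$ up to $t^2$. Ekeland's principle and the Fermat rule give $\hat x\in A$ with $\|\hat x-\bar x\|\le t$ and

$$0\in G(\bar x)+t\mathbb B_{X^*}+N(A,\hat x).$$

Since $\|G(\hat x)-G(\bar x)\|\le Lt$, the first assertion follows.

Choose $x^*\in\eta\mathbb B_{X^*}$ with $-G(\hat x)-x^*\in N(A,\hat x)$, and fix $e\in Y$ with $\langle c^*,e\rangle=1$. For $Tv=x^*(v)e$, we have $\langle c^*,(F(\hat x)+T)(x-\hat x)\rangle\ge0$ for all $x\in A$. Since $c^*$ is positive on $\operatorname{int}K$, the second assertion follows. □

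## 5. Conclusion

For Lipschitz operators on admissible spaces and improvement sets strictly separated from the origin, we have answered the noncompact existence question of [8] by a geometric criterion. Slice-finiteness of a bounded convex set is sufficient for solvability, with no monotonicity assumption. It is also necessary once problems on the square of the set are allowed.

This paper does not characterize solvability on a single copy of the set. The existence proof also uses both the Lipschitz condition and the unconditional basis. It does not decide whether the criterion extends to uniformly continuous operators, or to spaces such as $C[0,1]$.
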